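# Reconfiguring Strongly $r$-Robust Multi-Robot Networks among Obstacles: Sharp Margins in Range and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that keeps a robot network strongly $r$-robust may leave the team unable to reach its goal. We determine how much margin makes every goal reachable by a centrally planned motion. Suppose two formations are strongly $r$-robust at communication range $\rho$, with distances measured along shortest obstacle-free paths. Point robots can always move from one to the other without losing robustness at range $\kappa_r\rho$, where $\kappa_1=1$, $\kappa_2=\kappa_3=4/3$, and $\kappa_r=3/2$ for $r\ge4$. In every polyhedral workspace that is not simply connected, some team needs this factor. The range need not grow if both formations are strongly $(2r-1)$-robust, whereas $2r-2$ does not suffice in general. For robots of diameter $d$, collision avoidance adds a term independent of the team size, provided that both formations are well spaced and enough parking sites exist. In obstacle-free $\mathbb R^m$, $m\ge2$, these provisions are unnecessary and range $\rho+200\sqrt m\,r^{1/m}d$ suffices.

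## I. Introduction

Robot teams often rely on consensus to pass a reference value from leaders to followers. When some robots transmit false values, the others can use the Weighted Mean-Subsequence-Reduced (W-MSR) algorithm [2]. It succeeds if the communication graph is strongly $r$-robust for a large enough $r$ [3], [4].

Links depend on distance, so robustness restricts motion. Robust lattice formations are designed in [5], and controllers that preserve conditions for leaderless resilience appear in [6]–[8]. Lee and Panagou [1] preserve strong $r$-robustness with a Control Barrier Function (CBF). They let the topology change so that the team can negotiate corridors and clutter. Their guarantee is that the team stays in the safe set, and passage through obstacles is shown experimentally. This leaves open whether the start and the goal lie in the same component of the safe set. If they do not, no controller can complete the task.

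The closest reachability results that we know concern weaker constraints. Connected sets of lattice modules can be reconfigured while staying connected [9], [10], in some models with a few helper modules [11]. Point robots in free space can nearly gather without collisions if their viewing range slightly exceeds their connectivity range [12]. Disks without communication constraints can reach their goals among obstacles if their starts and goals have clearance [13], [14]. Redundancy creates a new obstruction: a follower that needs neighbors on both sides of a pillar can tie the team to that pillar.

*Contributions:* We assume that the start and the goal are strongly $r$-robust at geodesic range $\rho$.

1. For point robots, range $\kappa_r\rho$ suffices in every workspace. Range $\rho$ suffices if both formations are strongly $(2r-1)$-robust, or if the workspace is convex or a simply connected planar polygonal region (Theorem 1).
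2. The factor $\kappa_r$ is worst-case optimal in every polyhedral workspace that is not simply connected. The level $2r-1$ is optimal in a network of tunnels in $\mathbb R^3$ (Theorem 2).
3. Under a spacing and parking assumption, any robust motion of point robots can be replaced by a collision-free one with the same endpoints. The extra range is $21\sigma$, where every ball of radius $\sigma$ contains $r+2$ parking sites (Theorems 3 and 4).
4. In free space we remove this assumption, so the robots may be tightly packed (Theorem 5). We also find the order of the range needed to pass a long corridor (Corollary 1).

*Organization:* Sections II and III give the notation and the problem. Section IV treats point robots, and Section V adds collision avoidance. Section VI applies the results to open space and corridors, and Section VII concludes.

## II. Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. A *workspace* $\mathcal W\subset\mathbb R^m$, $m\ge2$, is a compact set of admissible robot centers. We assume that any $a,b\in\mathcal W$ are joined in $\mathcal W$ by a shortest path, or *geodesic*, of finite length $D(a,b)$, and that $D$ induces the usual topology. This holds for *polyhedral* workspaces, meaning connected finite unions of convex polytopes. "Within" and "ball" refer to $D$ unless stated otherwise. To *pull* a robot toward $z$ by $t$ is to move it a distance $t$ along a geodesic to $z$, stopping if it arrives. We set

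$$\kappa_1=1,\qquad \kappa_2=\kappa_3=\tfrac43,\qquad \kappa_r=\tfrac32\quad(r\ge4).$$

## III. Preliminaries and Problem Statement

### A. System Model

There are $n=l+f$ robots. Robots $1,\dots,l$ are leaders and the rest are followers, with $l\ge r\ge1$ and $f\ge1$. A *formation* is a point $\mathbf p=(p_1,\dots,p_n)\in\mathcal W^n$, and a *motion* is a continuous path of formations. A formation is *collision-free* if $\|p_i-p_j\|\ge d$ for all $i\ne j$, where $d>0$. As in [1], every robot obeys its motion commands, even if it transmits false values.

At range $R$, robots $i\neq j$ are neighbors, or *in range*, if $D(p_i,p_j)\le R$. The model of [1] uses straight-line distance, which equals $D$ on unobstructed links and never exceeds it. The motions we construct are therefore also robust in that model, at any range greater than $R$.

### B. Strong $r$-Robustness and Bootstrap Percolation

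**Definition 1 (strongly $r$-robust [3]).** A graph is strongly $r$-robust with respect to the leaders if every nonempty set of followers has a member with at least $r$ neighbors outside the set.

A formation is *$(r,R)$-robust* if its graph at range $R$ has this property. A motion is $(r,R)$-robust, or collision-free, if all its formations are. With at most $F$ malicious robots, keeping $r=2F+1$ ensures that W-MSR succeeds [4].

In bootstrap percolation, the leaders start active, and each round activates every robot with at least $r$ active neighbors. We call a robot *active* if it is eventually activated.

**Lemma 1 ([3]).** A graph is strongly $r$-robust if and only if every robot is active.

Thus $\mathbf p$ is $(r,\rho)$-robust exactly when the robots can be ordered, leaders first, so that each follower $v$ has a set $P_v$ of $r$ earlier robots within $\rho$. We call these the *parents* of $v$, and $v$ their *child*.

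### C. Problem Statement

Let $\mathbf p$ and $\mathbf q$ be $(r,\rho)$-robust. We seek the smallest range $R$ that guarantees an $(r,R)$-robust motion from $\mathbf p$ to $\mathbf q$, first with collisions allowed and then with collisions forbidden.

## IV. Reconfiguration of Point Robots

In this section robots may share positions.

### A. Removing One Follower

Fix an $(r,\rho)$-robust formation $\mathbf p$, an order with parent sets, and $R\ge\rho$. We say that $\mathbf p$ can be *gathered* if an $(r,R)$-robust motion brings all robots to one point. A follower $v$ without children is *removable* if some motion from $\mathbf p$, $(r,R)$-robust both with and without $v$, ends with $v$ at the position of another follower.

**Lemma 2.** If $v$ is removable and $\mathbf p$ without $v$ can be gathered, then $\mathbf p$ can be gathered.

*Proof:* Run the motion that brings $v$ to a follower $u$, and from then on let $v$ copy the position of $u$. Run the motion of the other robots backward, and then gather them. The neighbors that activate $u$ also activate $v$. ∎

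The next three lemmas find a removable follower.

**Lemma 3.** Let $f\ge2$ and $R=\rho$. If $r-1$ leaders have no children, then the last follower $v$ is removable.

*Proof:* Bring these leaders to $v$ and let them accompany it. Then $v$ needs only one more active neighbor. Choose $t\in P_v$ and move $v$ along a geodesic to $p_t$. If $t$ is a follower, we are done. If $t$ is a leader with another child $u$, continue along a geodesic to $p_u$, staying in range of $t$. Otherwise $t$ also accompanies $v$, to any other follower. ∎

**Lemma 4.** Let $r\ge2$ and $R=\kappa_r\rho$. If the last follower $v$ has a follower among its parents, then $v$ is removable.

*Proof:* Let $u$ be the latest parent of $v$, which is a follower.

Suppose $r\ge4$. Pull $v$ and all members of $P_u$ toward $p_u$ by $\rho/4$. No link grows by more than $\rho/2$, and the pulled robots end within $3\rho/4$ of $p_u$. Hence $v$ can continue to $p_u$ in range of all of $P_u$.

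Now let $r\in\{2,3\}$, so that $R=4\rho/3$. Let $H$ be the graph on the robots other than $v$ that joins each follower to its parents. Displacing an independent set of $H$ by at most $\rho/3$ keeps all edges of $H$ in range. Under such displacements every robot other than $v$ stays active, and $v$ only needs $r$ neighbors.

*Claim.* Let $v$ be at a point $z$, and let the others be at their original positions. Suppose that

- $S$ is a set of $r$ robots of $H$ within $\rho$ of $z$, and $t\in S$;
- $T$ is a set of $r$ neighbors of $t$ in $H$;
- $I\subseteq(S\cup T)\setminus\{t\}$ is independent in $H$, and $|I|=r-1$.

Then $v$ can move robustly to $p_t$, with the others ending at their original positions.

To prove this, pull $I\cap S$ toward $z$ and $I\setminus S$ toward $p_t$, each by $\rho/3$. Move $v$ along a geodesic from $z$ to $p_t$. On the first third, all of $S$ is in range. On the middle third, $v$ is within $2\rho/3$ of both ends, so $I\cup\{t\}$ is in range. Pause at the end of the middle third. The unmoved members of $T$ are now in range too, so all $r+1$ robots of $T\cup\{t\}$ are. Return the members of $I$ one at a time. A member of $T$ is in range both before and after its return, so $v$ keeps $r$ neighbors. Finally, $v$ covers the last third in range of $T$. This proves the claim.

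We apply the claim with $z=p_v$ and $S=P_v$. If $r=2$, take $t=u$, $T=P_u$ and $I=P_v\setminus\{u\}$. If $r=3$, let $a,b,u$ be the parents of $v$ in order. Adjacency below refers to $H$.

1. If $a$ and $b$ are nonadjacent, take $t=u$, $T=P_u$ and $I=\{a,b\}$.
2. Otherwise $b$ is a follower and $a\in P_b$. If $P_b\cup\{u\}$ contains a nonadjacent pair, take that pair as $I$, with $t=b$ and $T=P_b$.
3. Otherwise $P_b\cup\{u\}$ is a clique. All of $P_b$ precedes $u$, so $P_u=P_b$, and $b$ and $u$ are nonadjacent. Choose $e\in P_b\setminus\{a\}$, and take $t=a$, $T=\{b,u,e\}$ and $I=\{b,u\}$. If $a$ is a follower, we are done. If $a$ is a leader, its neighbor $e$ is a follower. Apply the claim again with $z=p_a$, $S=\{b,u,e\}$, $t=e$, $T=P_e$ and $I=\{b,u\}$. ∎

**Lemma 5.** Let $r\ge2$, $f\ge2$ and $R=\kappa_r\rho$. If all parents are leaders, then some follower is removable.

*Proof:* If no leader has two children, any follower can collect its parents at its own position and travel with them to another follower. So suppose that followers $v$ and $u$ share a parent $w$.

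Let $r\ge4$. Pull $P_v$ toward $p_v$ by $\rho/2$, and move $v$ along a geodesic to the point $p_w$. All of $P_v$ stays in range, and $v$ gains the neighbor $u$. Next treat the members of $P_u$ one at a time. Return each to its original position if it has moved, and pull it toward $p_u$ by $\rho/2$. Every resting member of $P_v$ is within $\rho/2$ of $p_v$ or $p_u$. So $v$ keeps at least $r-1$ of them in range, as well as $u$. Then $v$ moves to $p_u$ in range of $P_u$. No leader is ever displaced by more than $\rho/2$, so the other followers keep their parents.

Let $r\in\{2,3\}$. To *close up* children of $w$ means to pull them toward $p_w$ by $\rho/3$. They keep their parents and enter the ball $K$ of radius $2\rho/3$ about $p_w$, in which any two robots are in range. Close up $v$ and $u$. If $K$ contains $r$ robots other than $v$ that are active without $v$, then $v$ can travel to $u$ through $p_w$, inside $K$. For $r=2$, the robots $w$ and $u$ suffice. For $r=3$ we need one more, and we choose $v,u,w$ by the first case that applies.

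1. Some leader $w$ has at least three children. Close up three of them.
2. Some $v,u$ share a parent $w$, and some $x\in P_v\setminus\{w\}$ has no child outside $\{v,u\}$. After closing up, $u$ replaces $x$ as a parent of $v$. Then $x$ moves along a geodesic to $u$, which brings it into $K$.
3. Otherwise, join two followers whenever they share a parent. Since the first two cases fail, the followers that share a parent form a simple 3-regular graph. It contains a path $u,v,s,s'$ on four distinct vertices. Let $x$ be the common parent of $v$ and $s$. Close up $s$ and $s'$ at their common parent, so that $s'$ replaces $x$ as a parent of $s$. Now only $v$ needs $x$, and we proceed as in case 2. ∎

**Theorem 1.** Let $\mathbf p$ and $\mathbf q$ be $(r,\rho)$-robust. With collisions allowed, they are joined by an $(r,R)$-robust motion in each of the following cases:

- (a) $R=\kappa_r\rho$;
- (b) $R=\rho$, and both formations are $(2r-1,\rho)$-robust;
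- (c) $R=\rho$, and $\mathcal W$ is convex, or is planar, polyhedral and simply connected.

*Proof:* Motions can be reversed, and a gathered team can travel anywhere. So it suffices to gather $\mathbf p$.

For (a) and (b) we use induction on $f$ and Lemma 2. If $f=1$, move every leader along a geodesic to the follower.

In case (b), the $r$ parents of each follower can be chosen outside a fixed set of $r-1$ leaders. Deleting the last follower preserves this property, so Lemma 3 applies at each step. This also proves (a) for $r=1$.

For (a) with $r\ge2$, order the followers by activation round. If all are activated in the first round, choose only leaders as parents and use Lemma 5. Otherwise the last follower has fewer than $r$ leader neighbors, and Lemma 4 applies.

For (c), move all robots to one point along geodesics, at constant speeds and arriving together. In a CAT(0) space this increases no distance [15, II.2.2]. Convex sets are CAT(0). So is a finite, simply connected Euclidean complex of dimension at most two in which every cycle of triangles around a vertex has total angle at least $2\pi$ [15, II.5.4 and II.5.6]. A triangulation of a planar polyhedral set satisfies this angle condition. ∎

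### B. Optimality of the Margins

**Theorem 2.** Let $r\ge2$, and allow collisions.

- (a) In every polyhedral workspace that is not simply connected, there are a team, a range $\rho>0$, and two $(r,\rho)$-robust formations that no $(r,R)$-robust motion joins if $R<\kappa_r\rho$.
- (b) In some polyhedral workspace in $\mathbb R^3$, there are two $(2r-2,\rho)$-robust formations that no $(r,\rho)$-robust motion joins.

*Proof:* In both parts, the goal formation has all robots at one point.

(a) Short closed curves in a compact polyhedron are contractible. By the Arzelà–Ascoli theorem there is therefore a shortest noncontractible closed curve $\Gamma$, of length $L>0$. We use geodesic polygons, as in the study of Vietoris–Rips complexes [16].

Consider a cyclic sequence of points with consecutive distances at most $R<L/2$. Call it *essential* if joining the points by geodesics gives a noncontractible curve. Since closed curves shorter than $L$ are contractible, this property is unaffected by the choice of geodesics and by small displacements of the points.

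*Case $r\in\{2,3\}$.* Let $\rho=L/4$ and $\rho\le R<L/3$. Place two followers $v_1,v_2$ at opposite points of $\Gamma$. Divide $r$ leaders between the two midpoints, with a leader $u$ at one and a leader $u'$ at the other. The quadrilateral $v_1uv_2u'$ is essential.

Until the followers first become neighbors, both must keep every leader in range. So the quadrilateral is still essential at that moment. But the geodesic $v_1v_2$ then cuts it into two triangles of perimeter at most $3R<L$, and both are contractible. Hence the followers never become neighbors.

*Case $r\ge4$.* Let $\rho=L/6$ and $\rho\le R<L/4$. Space three followers $v_1,v_2,v_3$ equally along $\Gamma$. Put $\lceil r/2\rceil$, $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$ leaders at the three midpoints. This formation is $(r,\rho)$-robust, and $l=\lceil3r/2\rceil<2r-1$.

Call a formation *snagged* if each pair $v_i,v_j$ has a common leader neighbor $u_{ij}$ such that the hexagon $v_1u_{12}v_2u_{23}v_3u_{31}$ is essential. The initial formation is snagged. Since $4R<L$, every quadrilateral of links is contractible. A snagged formation therefore has two properties.

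- (i) Every choice of common leader neighbors gives an essential hexagon.
- (ii) At most one pair of followers are neighbors. Two such links would shorten the hexagon to an essential quadrilateral.

Along an $(r,R)$-robust motion, the set of snagged times is closed, since there are finitely many choices of leaders. We show that it is open. Let $t$ be a snagged time and let $t'$ be close to $t$. Every link at $t'$ is a link at $t$, so (ii) holds at $t'$. By Lemma 1, one follower then has at least $r-1$ leader neighbors and the other two have at least $r$. Since $2r-1>l$, each pair has a common leader neighbor at $t'$. By (i), the resulting hexagon is essential at $t$, and hence at $t'$.

The formation thus stays snagged, and by (ii) it never gathers.

(b) Let $\rho=1$, $l=2r-1$ and $f=2r$, and index the followers by $j\in[f]$. Let $\mathcal W$ be the graph with vertices $A_1,\dots,A_f,B_1,\dots,B_f$ and an edge $A_kB_j$ whenever $k\ne j$. Embed it in $\mathbb R^3$ with polygonal edges of length 1. Put the leaders at $A_1,\dots,A_l$ and follower $j$ at $B_j$. Each follower has at least $2r-2$ leader neighbors.

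Consider any $(r,1)$-robust formation in which each follower $j$ is at distance $\epsilon_j\le1/4$ from $B_j$. We show that every $\epsilon_j$ is zero. By continuity, the followers then can never move.

No two followers are neighbors, so each has at least $r$ leader neighbors. Since $2r>l$, any two followers share one. Say that $j$ *owns* a leader if that leader is at distance less than 1 from $B_j$. A leader has at most one owner, and it has none exactly when it is on an $A$-vertex. If $\epsilon_j>0$, let $B_jA_{a(j)}$ be the edge containing follower $j$. For a leader that is in range of $j$ but not owned by $j$, we have:

- if $\epsilon_j=0$, it is on an $A$-vertex;
- if $\epsilon_j>0$, it is within $\epsilon_j$ of $A_{a(j)}$.

Suppose $\epsilon_j>0$. Put $k=a(j)$, and let $x$ be a leader shared by followers $j$ and $k$. Since $D(A_k,B_k)=3$, the leader $x$ is not within $1/4$ of $A_k$. Hence $j$ owns $x$. The two observations, applied to $k$, now show that $\epsilon_k>0$ and that $x$ is within $\epsilon_k$ of $A_{a(k)}$. So $x$ lies on an edge $B_jA_{a(k)}$, and in particular $a(k)\ne j$. This edge differs from the one containing follower $j$, because $a(k)\ne k$. As $x$ is in range of $j$, we get $\epsilon_j+(1-\epsilon_k)\le1$, that is, $\epsilon_k\ge\epsilon_j$.

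Thus $a$ maps the displaced followers to displaced followers, with no cycle of length one or two. If any follower is displaced, $a$ has a cycle of length at least three. The members of this cycle need at least $3r$ links to leaders.

Every displaced follower owns a leader. Since $f>l$, some follower owns none. It is not displaced, so at least $r$ leaders are on $A$-vertices. As $a$ is injective on the cycle, each of these leaders is in range of at most one member of the cycle. Every other leader is in range of at most two. This gives at most $2l-r=3r-2$ links, a contradiction. ∎

For planar polyhedral workspaces, the worst-case factor is therefore decided by topology alone. It is $1$ if there is no hole and $\kappa_r$ otherwise.

**Remark 1.** The obstruction persists if signals pass through obstacles. Let $\mathcal W$ be an annulus of inner radius 1, and place the formation for $r\ge4$ on the inner circle, so that $\rho=\pi/3$. Radial projection onto this circle increases no Euclidean distance, and a chord shorter than $\sqrt2$ spans less than a quarter of the circle. Applying the proof above to the projected motion shows that gathering needs a straight-line range of at least $\sqrt2>1.35\rho$.

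## V. Composition with Collision Avoidance

The motions of Section IV put arbitrarily many robots at one point. To imitate them with physical robots, we keep at least $r$ robots near each crowded point and queue the others behind them.

Call a finite family of points *spaced* if their Euclidean distances are at least $2d$ and the closed Euclidean ball of radius $d$ about each lies in $\mathcal W$.

**Assumption 1.** There are a set $Z$ of at least $2n$ *parking sites* and a number $\sigma>0$ such that:

- (i) $Z$ together with $p_1,\dots,p_n$ is spaced, and so is $Z$ together with $q_1,\dots,q_n$;
- (ii) every ball of radius $\sigma$ in $\mathcal W$ contains at least $r+2$ sites.

These conditions imply $\sigma\ge d$.

### A. Shadows and Detours

**Definition 2 ($\tau$-shadow).** A formation $\mathbf x$ is a $\tau$-shadow of a formation $\mathbf y$ if the following hold.

- For each leader $i$, either $x_i$ is within $\tau$ of $y_i$, or at least $r$ leaders of $\mathbf x$ are.
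- For each follower $i$, there are points $z_0=y_i,z_1,\dots,z_k$, with $k\ge0$ and consecutive points within $\tau$. The position $x_i$ is within $\tau$ of $z_k$, and each of $z_0,\dots,z_{k-1}$ has at least $r$ robots of $\mathbf x$ within $\tau$.

**Lemma 6.** A $\tau$-shadow $\mathbf x$ of an $(r,\rho)$-robust formation $\mathbf y$ is $(r,\rho+3\tau)$-robust.

*Proof:* Run bootstrap percolation on $\mathbf x$ at range $\rho+3\tau$. By induction along an activation order of $\mathbf y$, we prove for each robot $i$:

(∗) Robot $i$ is active, and either $x_i$ or at least $r$ active robots of $\mathbf x$ are within $\tau$ of $y_i$.

For leaders this follows from the definition. Let $i$ be a follower. By (∗) for its parents in $\mathbf y$, at least $r$ active robots are within $\rho+\tau$ of $y_i$. Hence every robot within $\tau$ of $z_0$ is active.

Suppose every robot within $\tau$ of $z_t$ is active, where $t<k$. There are at least $r$ of them, and they are within $3\tau$ of every robot within $\tau$ of $z_{t+1}$. Those robots are therefore active too. So $i$ is active. The first alternative in (∗) holds if $k=0$, and the second holds if $k\ge1$. ∎

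The next device is the detour used for revolving areas in [13], [14].

**Lemma 7.** Let some robots stand at spaced points, and let $\gamma$ be a path in $\mathcal W$ whose ends are at Euclidean distance at least $d$ from them. Parts of $\gamma$ can be replaced by arcs on the spheres of radius $d$ about these robots, so that the new path keeps distance at least $d$ from them and stays within $2d$ of $\gamma$.

*Proof:* Treat the open Euclidean balls of radius $d$ in turn. If the path meets one, replace the part between its first entry and last exit by a circular arc on the boundary. Such arcs meet none of the open balls. Each ball used therefore meets the original $\gamma$, and its closure is convex and lies in $\mathcal W$. ∎

### B. A Parking Rule

Choose a maximal set $C\subset\mathcal W$ of *centers* at pairwise distances greater than $2\sigma$. Every point of $\mathcal W$ is within $2\sigma$ of a center. Assign each site to a nearest center, and let $Z_c$ be the set assigned to $c$. It includes all sites within $\sigma$ of $c$. The *capacities* $M_c=|Z_c|-1$ therefore satisfy

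$$M_c\ge r+1,\qquad \sum_{c\in C}M_c\ge|Z|/2\ge n.$$

Join two centers if they are within $4\sigma$. This graph is connected because $\mathcal W$ is. For each center $c$, fix a walk $\omega_c$ in this graph that starts at $c$ and visits every center.

Given a *home* map $h:[n]\to C$, process the robots in the order $1,\dots,n$, so that leaders come first. Assign robot $i$ to the first center $g^h(i)$ on $\omega_{h(i)}$ that earlier robots have not filled to capacity. This is priority probing, as in ordered hash tables [17]. Let $N_i^h(c)$ count the robots of index at most $i$ assigned to $c$.

**Lemma 8.** If $h$ and $h'$ differ only at robot $j$, then $|N_i^h(c)-N_i^{h'}(c)|\le1$ for all $i$ and $c$.

*Proof:* Let $N_i^0$ be the counts obtained when $j$ is skipped. We show $N_i^0\le N_i^h$ by induction on $i$. The step $i=j$ is immediate. Suppose that robot $i\ne j$ chooses $c$ in the run without $j$. All earlier centers on its walk are full in both runs. In the run with $j$, it therefore either chooses $c$ or finds $c$ full. In both cases the inequality persists.

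The totals of $N_i^h$ and $N_i^0$ differ by at most one, so every entry of $N_i^h-N_i^0$ is 0 or 1. The same holds for $h'$. ∎

### C. Collision-Free Reconfiguration

**Theorem 3.** Let Assumption 1 hold. If an $(r,\rho)$-robust motion $\mathbf y(t)$ of point robots joins $\mathbf p$ to $\mathbf q$, then so does a collision-free $(r,\rho+21\sigma)$-robust motion.

*Proof:* We move one robot at a time. Each move follows finitely many geodesics and is modified by Lemma 7. The standing robots always occupy spaced points, so no collision occurs. When a robot travels between a site and its center, or along a walk, it stays within $2\sigma+2d\le4\sigma$ of a center on its route.

Say that a center *holds* the robots standing on its sites. Given a reference formation $\mathbf y$, call robot $i$ *anchored* if its actual position $x_i$ is within $7\sigma$ of $y_i$, or if there is an initial segment $c_0,\dots,c_k$ of $\omega_{c_0}$ such that

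- $c_0$ is within $3\sigma$ of $y_i$, and $x_i$ is within $4\sigma$ of $c_k$;
- each of $c_0,\dots,c_{k-1}$ holds at least $r$ robots of index less than $i$.

If all robots are anchored, then $\mathbf x$ is a $7\sigma$-shadow of $\mathbf y$. Indeed, $k=0$ puts $x_i$ within $7\sigma$ of $y_i$. If $k\ge1$, the $r$ robots held by $c_0$ are within $5\sigma$ of $y_i$, and they are leaders if $i$ is. For a follower, use the chain $y_i,c_0,\dots,c_k$. By Lemma 6, it suffices to keep all robots anchored with respect to some $\mathbf y(t)$.

Choose times $t_0<\dots<t_K$, from the start to the end of the motion, such that $D(y_i(t_s),y_i(t_{s+1}))\le\sigma$ for all $i$ and $s$. Let $h_s(i)$ be a center within $2\sigma$ of $y_i(t_s)$. The team is *parked for $h$* if every robot $i$ stands on its own site of $g^h(i)$.

*Step 1: entering and leaving.* Use $\mathbf p$ as the reference. For $i=1,\dots,n$, move robot $i$ from $p_i$ to $h_0(i)$, along its walk to $g^{h_0}(i)$, and then to any prescribed free site of that center. Every center it passes is filled by earlier robots, and later robots have not moved. So all robots stay anchored, and we can reach any formation parked for $h_0$. By reversal, $\mathbf q$ can be reached from any formation parked for $h_K$.

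*Step 2: changing homes.* To pass from $h_s$ to $h_{s+1}$, use $\mathbf y=\mathbf y(t_s)$ as the reference and change one home at a time. Both homes of each robot $i$ are within $3\sigma$ of $y_i$.

Suppose the team is parked for $h$, and $h'$ differs from $h$ only at $j$. For $i=1,\dots,n$, move robot $i$ to a free site of $g^{h'}(i)$ if this center differs from $g^h(i)$. After the turn of robot $i$, and for any $k\ge i$, the number of robots of index at most $k$ held by $c$ is

$$N_k^h(c)+N_i^{h'}(c)-N_i^h(c).\tag{1}$$

By Lemma 8, this differs from $N_k^h(c)$ by at most one. For $k=n$ it is at most $M_c+1=|Z_c|$, so the required free site exists. We check that every robot is anchored while $i$ moves.

- A robot $k<i$ is anchored along $\omega_{h'(k)}$, because all robots before it are in their new places.
- Let $k>i$. Each center $c$ before $g^h(k)$ on $\omega_{h(k)}$ has $N_{k-1}^h(c)=M_c$. By (1), it holds at least $M_c-1\ge r$ robots of index less than $k$, both before and after the move. During the move its count equals one of these two values.
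- If $i\ne j$, robot $i$ travels along $\omega_{h(i)}$ between the first occurrences of its old and new centers. Every center before the later occurrence is full in $N_{i-1}^h$ or in $N_{i-1}^{h'}$. By Lemma 8, it holds at least $r$ robots of index less than $i$.
- If $i=j$, the robot returns along its old walk to $h(j)$, passes through $y_j$ to $h'(j)$, and follows its new walk. It is anchored on both walks because $N_{j-1}^h=N_{j-1}^{h'}$. Between them it is within $3\sigma+2d\le5\sigma$ of $y_j$.

The team is now parked for $h'$. Finitely many such changes lead from $h_0$ to $h_K$. ∎

Theorems 1 and 3 together give the main result.

**Theorem 4.** Let $\mathbf p$ and $\mathbf q$ be $(r,\rho)$-robust and satisfy Assumption 1. Then a collision-free $(r,R)$-robust motion joins them, with

$$R=\kappa_r\rho+21\sigma.$$

Under the hypothesis of Theorem 1(b) or 1(c), $R=\rho+21\sigma$ suffices.

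**Remark 2.** The factor $\kappa_r$ cannot be lowered, whatever constant replaces 21. Take a polygon with a hole and let $d\to0$. The formations of Theorem 2(a) can be perturbed by $o(1)$ so that Assumption 1 holds with $\sigma=o(1)$. A smaller factor would then contradict Theorem 2(a).

**Remark 3.** In a polyhedral workspace, the motion consists of finitely many segments and circular arcs, traversed by one robot at a time. The double integrators of [1] can follow it from rest under any positive bound on the input norm, by moving slowly and stopping at each junction.

## VI. Applications

### A. Open Space

In $\mathbb R^m$, geodesic and straight-line links coincide, and Assumption 1 can be dropped.

**Theorem 5.** Any two collision-free $(r,\rho)$-robust formations of a team in $\mathbb R^m$, $m\ge2$, are joined by a collision-free $(r,R)$-robust motion with $R=\rho+200\sqrt m\,r^{1/m}d$.

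*Proof:* Let $\beta=2d\lceil(3r+2)^{1/m}\rceil$. Tile space by half-open cubes of side $\beta$, and divide each into subcubes of side $2d$. Among the subcube centers of each cube, designate $r+2$ as parking sites, $r$ others as spots for leaders, and $r$ others as spots for followers.

Call the last coordinate *height*, with unit vector $e_m$. Move the robots of $\mathbf p$ one at a time, highest first. For robot $i$, set $z_0=p_i$ and $z_t=p_i+(t+1)\beta e_m$ for $t\ge1$. Let $k\ge1$ be the least index such that the cube containing $z_k$ has a free spot of the robot's type. The robot rises to $z_k$ and then goes straight to that spot. It detours around previously moved robots by Lemma 7.

Rising increases its distance to every unmoved robot. Its target cube and all previously moved robots are more than $\beta\ge2d$ higher than $p_i$. So the rest of the path, including the detours, is at least $d$ higher than every unmoved robot. No collision occurs.

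Put $\tau=(3+\sqrt m)\beta$. If $k=1$, the robot stays within $\tau$ of $p_i$. If $k\ge2$, each of $z_0,\dots,z_{k-1}$ has $r$ previously moved robots of the same type within $\tau$. The robot also stays within $\tau$ of one of $z_0,\dots,z_k$. The formation is therefore always a $\tau$-shadow of $\mathbf p$. It is $(r,\rho+3\tau)$-robust by Lemma 6, whose proof holds in any metric space.

Do the same for $\mathbf q$. Take a closed box made of at least $n$ cubes that contains both resulting formations. It is convex, and Assumption 1 holds with $\sigma=\sqrt m\,\beta$. By Theorem 4, range $\rho+(9+24\sqrt m)\beta$ suffices. The claim follows from $\beta\le2(\sqrt5+1)r^{1/m}d$ and $m\ge2$. ∎

### B. Narrow Corridors

Let $\mathcal W$ be a face-connected union of cubes from a grid of side $w$, where $w$ is a multiple of $6d$. Let its volume be at least $2n(6d)^m$, and put

$$\Lambda=r^{1/m}d+\frac{r\,d^m}{w^{m-1}}.$$

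Implied constants below depend only on $m$.

**Corollary 1.** Let $\mathbf p$ and $\mathbf q$ be $(r,\rho)$-robust. In each, let the robots be at Euclidean distance at least $d$ from the boundary of $\mathcal W$ and at least $4(1+\sqrt m)d$ from one another. Then a collision-free $(r,R)$-robust motion joins them with $R=\kappa_r\rho+O(\Lambda)$. Conversely, if such a motion takes a follower through a straight corridor one cube wide and longer than $2R$, then $R=\Omega(\Lambda)$.

*Proof:* Divide $\mathcal W$ into blocks of side $6d$. In each block, the centers of its $3^m$ subcubes of side $2d$ are candidate sites. A robot is at Euclidean distance less than $2d$ from at most $2^m$ candidates. By the separation hypothesis, at most one robot of each formation is that close to the candidates of a given block. Since $3^m>2\cdot2^m$, every block supplies a site.

Let $k=w/(6d)$. If $k^m\ge r+2$, every point lies in a cube of side $O(r^{1/m}d)$ that consists of at least $r+2$ blocks. Otherwise, every point lies in a face-connected union of $\lceil(r+2)/k^m\rceil$ grid cubes, whose geodesic diameter is $O(rd^m/w^{m-1})$. Hence Assumption 1 holds with $\sigma=O(\Lambda)$, and Theorem 4 applies.

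For the converse, consider the follower at the middle of the corridor. It has $r$ neighbors, so $R\ge d$. These $r+1$ robots carry disjoint open Euclidean balls of diameter $d$. The balls fit in a box of volume $3R(2w)^{m-1}$, and also in one of volume $(3R)^m$. Comparing volumes gives $R=\Omega(\Lambda)$. ∎

For formations as in Corollary 1 with $\rho=O(\Lambda)$, the least range needed to pass a long corridor is thus $\Theta(\Lambda)$, whatever the number of robots.

### C. Comparison with Fixed Topologies

No bound independent of $n$ holds for controllers that preserve a fixed robust subgraph. In the plane, place $r$ leaders and then $k^2$ followers along a line at spacing $d$. In the goal formation, the follower in position $ak+b$ takes position $bk+a$, for $0\le a,b<k$. Both formations are $(r,rd)$-robust.

Any two followers are at least $(k-1)d$ apart in one of the two formations, and the last follower is at least that far from every leader. A fixed topology therefore needs $R\ge(k-1)d$. By Theorem 5, a changing topology needs only $R=O(rd)$. This is a worst-case counterpart to the advantage observed in the simulations of [1].

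## VII. Conclusion

We determined the worst-case margins that let point robots move between any two strongly $r$-robust formations. They are a factor $\kappa_r\in\{1,4/3,3/2\}$ in geodesic range, or robustness $2r-1$ at the start and the goal. Under Assumption 1, and always in free space, collision avoidance adds only a term independent of the team size.

The motions are centralized and are not optimized for time, and we make no claim that a reactive CBF controller finds them. The additive constants are also not optimized. The smallest additive margin in free space and the exact factor for signals that pass through obstacles remain open.

## References

[1] H. Lee and D. Panagou, "Maintaining strong $r$-robustness in reconfigurable multi-robot networks using control barrier functions," arXiv:2409.14675, 2024.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

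[3] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, 2019.

[4] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Trans. Autom. Control*, 2020.

[5] L. Guerrero-Bonilla, D. Saldaña, and V. Kumar, "Design guarantees for resilient robot formations on lattices," *IEEE Robot. Autom. Lett.*, 2019.

[6] K. Saulnier, D. Saldaña, A. Prorok, G. J. Pappas, and V. Kumar, "Resilient flocking for mobile robot teams," *IEEE Robot. Autom. Lett.*, 2017.

[7] M. Cavorsi, B. Capelli, L. Sabattini, and S. Gil, "Multi-robot adversarial resilience using control barrier functions," *Robotics: Science and Systems*, 2022.

[8] H. Lee and D. Panagou, "Distributed resilience-aware control in multi-robot networks," arXiv:2504.03120, 2025.

[9] A. Dumitrescu and J. Pach, "Pushing squares around," *Graphs Combin.*, 2006.

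[10] S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck, and C. Scheffer, "Connected coordinated motion planning with bounded stretch," arXiv:2109.12381, 2021.

[11] H. A. Akitaya et al., "Universal reconfiguration of facet-connected modular robots by pivots: The $O(1)$ musketeers," *Algorithmica*, 2021.

[12] J. Castenow et al., "A unifying approach to efficient (near)-gathering of disoriented robots with limited visibility," arXiv:2206.07567, 2022.

[13] I. Solomon and D. Halperin, "Motion planning for multiple unit-ball robots in $\mathbb R^d$," arXiv:1807.05428, 2018.

[14] P. K. Agarwal, T. Geft, D. Halperin, and E. Taylor, "Multi-robot motion planning for unit discs with revolving areas," arXiv:2210.00123, 2022.

[15] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[16] Ž. Virk, "1-dimensional intrinsic persistence of geodesic spaces," *J. Topol. Anal.*, 2020.

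[17] O. Amble and D. E. Knuth, "Ordered hash tables," *Comput. J.*, 1974.
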